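# Embed or Emulate: Minimax simulation budgets for Gaussian simulators with redundant parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Embed and Emulate (E&E) method of Jiang, Lu and Willett is motivated by the idea that a posterior can be learned from far fewer simulations than an emulator of high-dimensional data, even when the parameters are not identifiable. We determine how large this saving can be for smooth simulators with a uniform prior on $s$ periodic parameters and isotropic Gaussian noise of known level $\sigma\le1$ in $\mathbb R^d$. The mean output has $\beta\ge2$ derivatives and factors through a regular $k$-dimensional effective parameter, up to a smooth perturbation no larger than $\sigma$. We prove matching minimax bounds on the Kullback–Leibler (KL) error, capped at one, of amortized inference and of emulation. At any fixed, sufficiently small error and with no perturbation, inference takes order $\sigma^{-s/\beta}+d\sigma^2$ simulations, while emulation takes $\sigma^{-s/\beta}+d\sigma^{-k/\beta}$. The first budget is attained by a model of E&E form whose latent dimension does not grow with $d$ or $1/\sigma$. A perturbation of size $\sigma$ removes the saving: both tasks then take $d\sigma^{-s/\beta}$ simulations. The lower bounds cover all algorithms, including adaptive ones. The upper bounds use a grid design and least squares.

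**Keywords:** simulation-based inference, minimax lower bounds, emulators, non-identifiability, high-dimensional data

## 1 Introduction

Calibrating a scientific model by simulation-based inference (SBI) is often limited by the number of simulator runs one can afford. One way to spend these runs is to learn an emulator of the full output. Another is to learn only what the posterior depends on.

Embed and Emulate (Jiang and Willett, 2022; Jiang, Lu and Willett, 2024) takes the second route. It learns a data embedding $f$ and a latent emulator $g$, and models the likelihood-to-evidence ratio as proportional to $e^{f(y)\cdot g(\phi)/\tau}$. Its authors argue that this takes far fewer simulations than full emulation, and they demonstrate the method on a simulator with redundant parameters. Their theory concerns the population loss. It shows that the posterior is recovered at the optimum of a sufficiently flexible model and that $g$ can ignore redundant parameters, but it does not count simulations.

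This paper counts them, for simulators with a $C^\beta$ mean, periodic parameters and isotropic Gaussian noise (Definition 1). The table gives the order of the optimal budget at a fixed small KL error. There are $s$ parameters, $k$ effective parameters and $d$ outputs, and the noise level is $\sigma$.

| Redundancy | Inference | Emulation |
|---|---|---|
| Exact | $\sigma^{-s/\beta}+d\sigma^2$ | $\sigma^{-s/\beta}+d\sigma^{-k/\beta}$ |
| Exact up to a perturbation of size $\sigma$ | $d\sigma^{-s/\beta}$ | $d\sigma^{-s/\beta}$ |

The first row confirms the motivation for E&E and gives the largest saving any method can achieve. The second shows that the saving is fragile. For example, suppose each output coordinate has a signal-to-noise ratio of order one, which in our normalization means $\sigma=d^{-1/2}$. Then a perturbation of relative size $d^{-1/2}$ multiplies the cost of inference by $d$.

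### 1.1 Contributions

1. For the class in Definition 1, we find the minimax errors of inference and emulation, capped at one, up to constant factors. The result holds for every budget, data dimension, noise level and perturbation size allowed there (Theorem 3).
2. We construct an estimator that attains the optimal budget under exact redundancy. It has the E&E form, a constant normalizer, and a latent dimension that depends on the target error but not on $d$ or $\sigma$ (Proposition 2 and Theorem 5).
3. We show that the loss of the saving is general. Take any Gaussian simulator on the torus whose parameters can be paired with distant ones of nearly the same mean output. Over its small smooth perturbations, inference and emulation have the same minimax rate (Theorem 6).

### 1.2 Related work

**Simulation budgets.** Frazier et al. (2024) give sufficient budgets for neural posterior and likelihood estimation with a fixed summary. Zhai et al. (2026) give sufficient budgets when the summary is learned jointly with the posterior, which is the closest setting to ours. Li and Tang (2026) also prove guarantees for learned summaries. Gerber and Polyanskiy (2024) show, with matching lower bounds, that choosing between two simulators can be cheaper than estimating them. We are not aware of earlier matching bounds for a continuum of parameters that track the data dimension, the noise level and the degree of redundancy together.

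**Emulator error.** Stuart and Teckentrup (2018) bound posterior error by the $L^2$ error of an emulator. Bounds of that type cannot separate the two tasks. Our upper bound builds on two classical observations. To first order, only the tangential part of a model error biases an estimate (Cutler and Vallisneri, 2007). Also, an imperfect summary costs only efficiency if its mean is calibrated by simulation, as in indirect inference (Gouriéroux et al., 1993). The emulation rates are of the usual nonparametric type (Stone, 1982), and our lower bounds adapt the van Trees argument (Gill and Levit, 1995).

**Size of the representation.** Li et al. (2026) and Stuart and Wolf (2026) study what inner-product scores can represent. Bansal et al. (2026) bound the information that a summary must carry. Those bounds concern the size of the representation, while ours concern the number of simulator runs.

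## 2 Problem setup

Fix integers $1\le k\le s$ and $\beta\ge2$, and a constant $L$ that is large enough in terms of $s$ and $\beta$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $s,\beta,L$. The quantities that vary are
$$N\ge1,\qquad d\ge2k,\qquad 0<\sigma\le1,\qquad 0\le\omega\le\sigma .$$

Let $\Phi=(\mathbb R/\mathbb Z)^s$ and $\Psi=(\mathbb R/\mathbb Z)^k$, with flat distances written $|\psi-\psi'|$. The prior on $\Phi$ is uniform, and the simulator returns
$$y=\mu(\phi)+\sigma\xi,\qquad \xi\sim N(0,I_d).$$
For a vector-valued map, $\|\cdot\|_{C^\beta}$ is the largest Euclidean norm of a partial derivative of order at most $\beta$, and $\|\cdot\|_2$ is the $L^2$ norm. We write $\wedge$ and $\vee$ for minimum and maximum.

**Definition 1.** The class $\mathcal G_\omega$ consists of the maps $\mu=m\circ\Pi+w$ such that

1. $m:\Psi\to\mathbb R^d$ satisfies $\|m\|_{C^\beta}\le L$ and $|m(\psi)-m(\psi')|\ge|\psi-\psi'|/L$;
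2. $\Pi:\Phi\to\Psi$ is $C^\beta$, its partial derivatives of orders $1,\dots,\beta$ are bounded by $L$, and under the prior $\Pi(\phi)$ has a density with values in $[1/L,L]$;
3. $w:\Phi\to\mathbb R^d$ satisfies $\|w\|_{C^\beta}\le L$ and $\|w\|_\infty\le\omega$.

All three maps are unknown. When $\omega=0$, parameters with the same effective parameter $\Pi(\phi)$ are indistinguishable, as in Section 4.2 of Jiang et al. (2024). This includes posteriors on ridges, posteriors with several modes, and the identifiable case $\Pi=\mathrm{id}$.

A learner knows the class and runs the simulator $N$ times. It may choose parameters randomly and adaptively, and may repeat them. It returns a posterior $q(\phi\mid y)$ or an emulator $q(y\mid\phi)$, of any form. On a fresh pair $(\phi,y)$, the respective errors are
$$\operatorname{err}(q)=\mathbb E_y D_{\rm KL}\big(p_\mu(\cdot\mid y)\,\|\,q(\cdot\mid y)\big)
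\quad\text{and}\quad
\mathbb E_\phi D_{\rm KL}\big(p_\mu(\cdot\mid\phi)\,\|\,q(\cdot\mid\phi)\big).$$
Let $\mathcal R_{\rm post}$ and $\mathcal R_{\rm emu}$ be the minimax expected errors.

By the chain rule for KL divergence, the posterior induced by an emulator has error at most that of the emulator. In particular, write $q_\nu(\phi\mid y)\propto e^{-|y-\nu(\phi)|^2/2\sigma^2}$ for a bounded measurable map $\nu$. Then
$$\mathcal R_{\rm post}\le\mathcal R_{\rm emu},\qquad \operatorname{err}(q_\nu)\le\frac{\|\nu-\mu\|_2^2}{2\sigma^2}.\tag{1}$$

The rates are expressed through three length scales:
$$h_1=\Big(\frac{\sigma^2}{N}\Big)^{\frac1{2\beta+s}},\qquad
h_2=\Big(\frac{d\sigma^2}{N}\Big)^{\frac1{2\beta+k}},\qquad
h_3=\Big(\frac{d\sigma^2}{N}\Big)^{\frac1{2\beta+s}}.$$
These are the resolutions at which $\Pi$, $m$ and $w$ can be learned. We also set
$$\delta^2=h_1^{2\beta}+h_2^{2\beta}+\omega^2,\qquad \lambda=(h_1^{2\beta}+\omega^2)/\sigma^2 .$$

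## 3 Proposed approach

### 3.1 Combining a coarse embedding with a fine latent emulator

An emulator must locate $\mu(\phi)$ to within $\sigma$ in $\mathbb R^d$. Intuitively, a posterior needs that precision only along the manifold $m(\Psi)$. A slowly varying displacement normal to the manifold changes the likelihoods of all plausible parameters by almost the same factor, which cancels on normalization.

We therefore use half of the runs to fit a coarse manifold $\hat m(\Psi)$. It may be much farther than $\sigma$ from the true one. With the other half, we interpolate the simulator at the fine scale $h_1$. This interpolant is noisy in $\mathbb R^d$ but accurate in any fixed direction. Projecting it onto the coarse manifold gives a map $\nu$, and we report $q_\nu$. Appendix A states the algorithm.

### 3.2 Writing the posterior as a similarity on the sphere

Let $\overline L_{\rm sym}$ be the infinite-batch symmetric InfoNCE loss of Jiang et al. (2024), and let $I$ be the mutual information between $\phi$ and $y$. Their Theorem 1 states that the excess loss $\overline L_{\rm sym}+2I$ is at least the posterior error.

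**Proposition 2.** *Let $\nu$ be bounded and measurable with values in an $n_0$-dimensional subspace, and let $\varepsilon>0$. There are $\tau>0$ and maps $f,g$ into $\mathbb S^{n-1}$, with $n=n_0+4$, such that $q(\phi\mid y)=e^{f(y)\cdot g(\phi)/\tau}$ is a probability density for every $y$. For every $\mu\in\mathcal G_\omega$,*
$$\operatorname{err}(q)\le\operatorname{err}(q_\nu)+\varepsilon,\qquad \overline L_{\rm sym}(f,g)+2I\le2\operatorname{err}(q).$$

All our upper bounds use posteriors $q_\nu$. The rate for inference in Theorem 3 is therefore also the minimax rate for the excess symmetric InfoNCE loss, when $n$ and $\tau$ are free.

## 4 Simulation budgets for inference and emulation

This section states the results. The proofs are in Appendix B.

### 4.1 Minimax rates

Define
$$\rho_{\rm post}=\frac{h_1^{2\beta}}{\sigma^2}+\frac{h_2^{2\beta}}{(h_2\vee\sigma)^2}+\frac{(\omega\wedge h_3^\beta)^2}{\sigma^2},
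\qquad
\rho_{\rm emu}=\frac{h_1^{2\beta}}{\sigma^2}+\frac{h_2^{2\beta}}{\sigma^2}+\frac{(\omega\wedge h_3^\beta)^2}{\sigma^2}.$$

**Theorem 3.** *Over $\mathcal G_\omega$, uniformly in $N,d,\sigma,\omega$ as in Section 2,*
$$\mathcal R_{\rm post}\wedge1\asymp\rho_{\rm post}\wedge1,\qquad \mathcal R_{\rm emu}\wedge1\asymp\rho_{\rm emu}\wedge1 .$$

The rates differ only in the middle term, the cost of learning $m$. When $h_2>\sigma$, inference pays the squared error $h_2^{2\beta-2}$ of the tangent spaces. Emulation pays the squared error in position, measured in units of the noise.

**Corollary 4.** *Fix $0<\varepsilon\le c$. Up to constants that also depend on $\varepsilon$, the smallest $N$ giving minimax error at most $\varepsilon$ is as follows.*

1. *Over $\mathcal G_0$, it is $\sigma^{-s/\beta}+d\sigma^2$ for inference and $\sigma^{-s/\beta}+d\sigma^{-k/\beta}$ for emulation.*
2. *Over $\mathcal G_\sigma$, it is $d\sigma^{-s/\beta}$ for both.*

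The inference budget over $\mathcal G_0$ does not depend on $k$. A latent emulator can ignore redundant directions, but finding them costs as much as learning an identifiable model with $s$ parameters.

### 4.2 Data compression at the optimal budget

**Theorem 5.** *Suppose $\lambda\le c$ and $\delta^{1/\beta}\le b\le c$. Algorithm 1 with bandwidth $b$ returns a map $\nu$ with values in a subspace of dimension at most $Cb^{-k}$. For every $\mu\in\mathcal G_\omega$,*
$$\mathbb E\operatorname{err}(q_\nu)\le C\,(b^{2\beta-2}+\lambda).$$

Take $\omega=0$ and $b^{2\beta-2}=c\varepsilon$. By Proposition 2, an E&E model reaches error $\varepsilon$ at the optimal budget of Corollary 4, with latent dimension at most $C\varepsilon^{-k/(2\beta-2)}$.

### 4.3 Approximate non-identifiability removes the saving

Normal displacements cancel between nearby parameters, but they need not cancel between distant modes. The relative weight of two modes depends on $\langle\xi,w(\phi)-w(\phi')\rangle/\sigma$, and predicting this requires all $d$ coordinates of the difference.

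**Theorem 6.** *Let $\mu_0:\Phi\to\mathbb R^d$ be bounded, measurable and known to the learner. Suppose there is a random pair $(\phi^+,\phi^-)$ with uniform marginals such that, almost surely,*
$$|\phi^+-\phi^-|\ge1/L,\qquad|\mu_0(\phi^+)-\mu_0(\phi^-)|\le\sigma .$$
*Over the simulators $\mu_0+w$, with $w$ as in Definition 1,*
$$\mathcal R_{\rm post}\asymp\mathcal R_{\rm emu}\asymp\frac{(\omega\wedge h_3^\beta)^2}{\sigma^2}.$$

The pairing assumption cannot be dropped. Suppose $k=s$, $\Pi=\mathrm{id}$ and $\sigma$ is small. Since $\|Dw\|_\infty\le C\sqrt\omega$, the map $m+w$ satisfies condition 1 of Definition 1 with constant $2L$. The same perturbations then leave the inference budget at most of order $\sigma^{-s/\beta}+d\sigma^2$.

## 5 Discussion

In this model, replacing a full emulator by an embedding and a latent emulator can save simulations in exactly one place: the manifold of mean outputs needs to be learned only coarsely. The saving is available when parameters are well identified and when they are exactly redundant. It disappears in between, when distant parameters produce outputs that differ at the level of the noise. A benchmark with exact redundancy, such as the Lorenz 96 experiment of Jiang et al. (2024), therefore does not probe this regime.

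Our theorems do not apply literally to that experiment, whose variability is not additive Gaussian noise. Three further restrictions remain. The error is averaged over observations, so the lower bounds do not cover sequential methods aimed at a single observation. The first stage of Algorithm 1 searches a net and is not computationally efficient. Finally, we do not know whether minimizing the empirical InfoNCE loss on prior draws attains the optimal budget.

## Appendix A Algorithms

**Grid interpolation at scale $h$.** Assume $h\le1$ and $Nh^s\ge C$. Divide $\Phi$ into $\lceil1/h\rceil^s$ equal cubes, and place a scaled copy of a fixed tensor grid of $\beta^s$ nodes in each. Run every node equally often, as many times as $N/2$ total runs allow. On each cube, interpolate the node averages by a polynomial of degree at most $\beta-1$ in each variable.

Call the result $\bar\mu$, and put $Z=\bar\mu-\mathbb E\bar\mu$. If $\|\mu\|_{C^\beta}\le C$, then
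$$\|\mathbb E\bar\mu-\mu\|_\infty\le Ch^\beta,\qquad
Z(\phi)\sim N(0,v_\phi I_d)\ \text{ with }\ v_\phi\le\frac{C\sigma^2}{Nh^s},\qquad
\operatorname{Var}\langle Z,u\rangle_{L^2}\le\frac{C\sigma^2}{N}\|u\|_2^2\tag{2}$$
for every $u\in L^2$. The first bound holds because the Lagrange weights are bounded and reproduce Taylor polynomials. The second holds because each node is run at least $cNh^s$ times. The third follows by Cauchy–Schwarz on each cube, since each weight has squared $L^2$ norm at most $Ch^s$.

**Algorithm 1** (bandwidth $b$).

1. Compute $\bar\mu$ at scale $h_1$. Let $\nu_1=m_1\circ\Pi_1$ be its nearest point in a fixed minimal $\delta$-net of $\mathcal G_0$, using the $L^2$ distance.
2. Form $\hat m$ by multiplying the Fourier coefficient of $m_1$ at frequency $j\in\mathbb Z^k$ by $\kappa(bj)$. Here $\kappa$ is a fixed smooth, even, compactly supported function equal to one near zero.
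3. Compute an independent copy $\bar\mu'$ at scale $h_1$. Let $\nu(\phi)$ be a nearest point of $\hat m(\Psi)$ to $\bar\mu'(\phi)$, chosen measurably.

## Appendix B Proofs

### B.1 Contrasting a positive and a negative parameter

All lower bounds use families
$$\mu_\theta=\mu_0+\sum_{j=1}^K\chi_j\theta_j .$$
The functions $\chi_j:\Phi\to[0,1]$ have disjoint supports. The vectors $\theta_j$ lie in a subspace of dimension $d'$, with orthogonal projection $P$.

Give the coordinates of the $\theta_j$ independent priors with density $\alpha^{-1}\cos^2(\pi x/2\alpha)$ on $[-\alpha,\alpha]$, where $\alpha=A/\sqrt{d'}$. Then $|\theta_j|\le A$, and each coordinate prior has Fisher information $\pi^2d'/A^2$. For a learner that queries $\phi^{(1)},\dots,\phi^{(N)}$, put $N_j=\mathbb E\sum_i\chi_j(\phi^{(i)})^2$. Note that $\sum_jN_j\le N$.

Fix $\phi^+,\phi^-$ and an index $j$, and let $y=\mu_\theta(\phi^+)+\sigma\xi$. Write $\chi^\pm=\chi_j(\phi^\pm)$ and $\Delta=\mu_\theta(\phi^+)-\mu_\theta(\phi^-)$. With $S(x)=1/(1+e^{-x})$, define
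$$\ell=\frac{|y-\mu_\theta(\phi^-)|^2-|y-\mu_\theta(\phi^+)|^2}{2\sigma^2}=\frac{\langle\xi,\Delta\rangle}{\sigma}+\frac{|\Delta|^2}{2\sigma^2},\qquad F=S(\ell).$$

**Lemma 7.** *Suppose $\chi^+\ge\chi^-$ and $|\Delta|\le B\sigma$ for all $\theta$. There is $c_B>0$, depending only on $B$, such that every $[0,1]$-valued function $\hat F$ of the training data and $y$ satisfies*
$$\mathbb E(\hat F-F)^2\ge\frac{c_B\,\gamma^2}{\sigma^2/A^2+(N_j+1)/d'},\qquad\gamma=\chi^+-\chi^- .$$
*If also $d'=1$ and $|P\Delta|\ge\sigma/B$ for all $\theta$, one may take $\gamma=\chi^+$. The lemma remains true, with $\chi^-=0$, if $\mu_\theta(\phi^-)$ is replaced by a fixed vector.*

*Proof.* Include the learner's random seed in the training data, so that the queries are functions of that data. Let $J$ be the joint density of $\theta$, the training data and $y$. We differentiate in $\theta_j$ with the data and $y$ fixed, so $\xi=(y-\mu_\theta(\phi^+))/\sigma$ depends on $\theta_j$. Then
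$$\nabla\log J=G+\chi^+P\xi/\sigma,\qquad\operatorname{div}(P\xi)=-d'\chi^+/\sigma .$$
Here $G$ is the prior score plus $\sum_i\chi_j(\phi^{(i)})P\xi^{(i)}/\sigma$, where $\xi^{(i)}$ is the noise in run $i$. Given $\theta$, this sum is a martingale. Hence $\mathbb E|G|^2=\pi^2d'^2/A^2+d'N_j/\sigma^2$.

Set
$$W=\frac{\operatorname{div}(JP\xi)}{J}=\langle G,\xi\rangle+\frac{\chi^+}{\sigma}\big(|P\xi|^2-d'\big).$$
Since $\xi$ is independent of $G$,
$$\mathbb EW^2\le\mathbb E|G|^2+\frac{2d'}{\sigma^2}\le\frac{\pi^2d'^2}{\sigma^2}\Big(\frac{\sigma^2}{A^2}+\frac{N_j+1}{d'}\Big).\tag{3}$$

The prior density vanishes on its boundary, and $\hat F$ does not depend on $\theta$. Integration by parts in $\theta_j$ therefore gives $\mathbb E(\hat F-F)W=\mathbb E\langle P\xi,\nabla F\rangle$. We have
$$\nabla\ell=(\chi^+-\chi^-)P\xi/\sigma-\chi^-P\Delta/\sigma^2 .$$
Applying Gaussian integration by parts in $\xi$ to the second term yields
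$$\sigma\,\mathbb E(\hat F-F)W=(\chi^+-\chi^-)\,\mathbb E\big[S'(\ell)|P\xi|^2\big]-\chi^-\,\mathbb E\Big[\frac{|P\Delta|^2}{\sigma^2}S''(\ell)\Big].\tag{4}$$

By the Paley–Zygmund inequality, $|P\xi|^2\ge d'/2$ with probability at least $1/12$. By Chebyshev's inequality, $|\ell|>B^2+5B$ with probability at most $1/25$. So the first expectation on the right of (4) is at least $c_Bd'$.

Given $\theta$, we have $\ell\sim N(t^2/2,t^2)$ with $t=|\Delta|/\sigma$. For $t>0$, its density satisfies $p_t(-x)=e^{-x}p_t(x)$. Since $S''$ is odd and negative on $(0,\infty)$,
$$-\mathbb E[S''(\ell)\mid\theta]=\int_0^\infty|S''(x)|\,(1-e^{-x})\,p_t(x)\,dx .$$
This is positive, and by continuity it is at least $c_B$ for $t\in[1/B,B]$. In each case of the lemma, (4) is therefore at least $c_Bd'\gamma$. Cauchy–Schwarz and (3) finish the proof. The same calculation with $\chi^-=0$ covers a fixed negative mean. ∎

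**From posteriors to contrasts.** Let $(\phi^+,\phi^-)$ be a random pair with uniform marginals. Choose one member by a fair sign, call it $\phi$, and simulate $y$ from it. The conditional law of the pair and the sign given $(\phi,y)$ depends on neither $y$ nor $\mu$. Apply this Markov kernel to both the true and the learned posterior.

Under the true posterior, the conditional probability of the sign $+$ given the pair is $F$. Under the learned posterior it is some $\hat F$. Data processing, the chain rule and Pinsker's inequality bound the expected error below by $2\,\mathbb E(\hat F-F)^2$. Keeping only the sign $+$, which has probability $1/2$, leaves the left side of Lemma 7 averaged over the pair.

**From emulators to contrasts.** Fix $\phi^+$ and consider two joint laws of a fair sign and $y$. On the sign $+$, draw $y$ from the true or the learned likelihood at $\phi^+$, respectively. On the sign $-$, draw it from $N(\mu_0(\phi^+),\sigma^2I)$ in both. Their KL divergence is half the emulator's error at $\phi^+$. The chain rule and Pinsker's inequality give the same reduction, now with a fixed negative mean.

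**Averaging.** Suppose that Lemma 7 applies with index $j$ and a common value $\gamma$ on an event of probability at least $c/K$, and that these $K$ events are disjoint. Convexity in $N_j$ gives
$$\mathcal R\ge\frac{c\,\gamma^2}{\sigma^2/A^2+(N/K+1)/d'} .\tag{5}$$

### B.2 Lower bounds in Theorems 3 and 6

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that is supported in $(0,1)$, nondecreasing on $(-\infty,1/2]$, and equal to $x$ on $[1/4,1/2]$. Given a target amplitude $a\in(0,1]$, put
$$h=\frac1{8\lceil sLa^{-1/\beta}\rceil},\qquad A=c_1h^\beta .$$
Divide the torus of the first $s'$ coordinates into cubes of side $h$, where $s'\in\{k,s\}$. On cube $j$, let $\chi_j=\prod_{i\le s'}\zeta(x_i)$ in rescaled coordinates $x\in[0,1]^{s'}$.

Choose $c_1\le1$ so that $\sum_j\chi_j\theta_j$ has $C^\beta$ norm and Lipschitz constant at most $1/L\le1/4$. Then $A\asymp a$, $A\le a$ and $h\le a^{1/\beta}$.

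The $j$th event in (5) is that $\phi^+$ lies in the part $[3/8,1/2]^{s'}$ of cube $j$. On this event $\chi^+\ge c$. For the *shifted pair* $\phi^-=\phi^+-(\sigma/8)e_1$, we also have $\chi^+-\chi^-\ge c\,(1\wedge\sigma/h)$.

Fix a smooth embedding $\Gamma:\mathbb R/\mathbb Z\to\mathbb R^2$ with $\Gamma(t)=(t,0)$ on $[0,1/2]$. Put
$$m_0(\psi)=(\Gamma(\psi_1),\dots,\Gamma(\psi_k),0,\dots,0),\qquad\Pi_0(\phi)=(\phi_1,\dots,\phi_k).$$
As $L$ is large, $m_0$ satisfies condition 1 of Definition 1 with constant $L/2$. In the first three steps, $\mu_0=m_0\circ\Pi_0$.

**The first term.** Take $a=h_1^\beta\wedge\sigma$, $s'=s$ and $d'=1$, with $\theta_j$ on the first coordinate axis. Use only cubes on which $\phi_1\in[1/4,3/8]$. Since $\Gamma$ is straight on $[0,1/2]$ and $A\le1/8$, we have $\mu_\theta=m_0\circ\Pi_\theta$, where $\Pi_\theta$ adds the perturbation to the first coordinate of $\Pi_0$. That coordinate is a circle diffeomorphism in $\phi_1$ with derivative in $[3/4,5/4]$. Hence $\mu_\theta\in\mathcal G_0$.

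For the shifted pair, $|P\Delta|=|\Delta|\asymp\sigma$ on each event, so $\gamma\ge c$. Also $N/K\le8Nh_1^s=8\sigma^2/h_1^{2\beta}$ and $a\le\sigma$. The denominator in (5) is thus at most $C\sigma^2/a^2$, and
$$\mathcal R_{\rm post}\ge c\,\big(1\wedge h_1^{2\beta}/\sigma^2\big).$$

**The second term for inference.** By the previous step we may assume $h_1^\beta\le\sigma$, that is, $N\ge\sigma^{-s/\beta}$. Then $(Nh_2^k)^{2\beta+k}=N^{2\beta}(d\sigma^2)^k\ge1$.

Take $a=(h_2\wedge1)^\beta$, $s'=k$ and $d'=d$. The perturbation can be absorbed into $m_0$, so $\mu_\theta\in\mathcal G_0$. For the shifted pair, $|\Delta|\le C\sigma$ and $\gamma\ge c(1\wedge\sigma/h)$. Moreover,
$$\frac{N/K+1}{d}\le\frac{2Nh_2^k}{d}=\frac{2\sigma^2}{h_2^{2\beta}}\le\frac{2\sigma^2}{a^2}.$$
So (5) gives $\mathcal R_{\rm post}\ge ca^2/(h\vee\sigma)^2$. This is at least a constant times the second term of $\rho_{\rm post}$, capped at one.

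**The second term for emulation.** Use the same construction with $a=h_2^\beta\wedge\sigma$ and the fixed negative mean $\mu_0(\phi^+)$. Now $|\Delta|\le\sigma$ and $\gamma\ge c$. The denominator in (5) is again at most $C\sigma^2/a^2$, so $\mathcal R_{\rm emu}\ge ca^2/\sigma^2$.

**The third term.** Take $\mu_0$ and the pair from Theorem 6, and assume $\omega>0$. Let $a=\omega\wedge h_3^\beta$, $s'=s$ and $d'=d$. The perturbation is an admissible $w$. Cubes have diameter less than $1/L$, so $\chi^-=0$ and $\gamma\ge c$. Also
$$|\Delta|\le3\sigma,\qquad \frac{N}{Kd}\le\frac{Nh_3^s}{d}\le\frac{\sigma^2}{a^2},\qquad a\le\sigma .$$
Hence $\mathcal R_{\rm post}\ge ca^2/\sigma^2$, which is the lower bound of Theorem 6.

For Theorem 3, apply this with $\mu_0(\phi)=m_0(2\phi_1,\phi_2,\dots,\phi_k)$ and $\phi^-=\phi^++e_1/2$. By (1), the first and third bounds also hold for emulation. ∎

### B.3 Stability of the posterior

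For $\mu\in\mathcal G_\omega$ and a bounded measurable $\nu$, put $v=\nu-\mu$. For two parameters $\phi,\phi'$, let primes denote evaluation at $\phi'$, and define
$$r=\frac{|\Pi(\phi)-\Pi(\phi')|}{\sigma},\qquad X=\frac{|v-v'|}{\sigma},\qquad Y=\frac{|\langle\nu-\nu',\,v+v'\rangle|}{\sigma^2}.$$
Thus $X$ measures the variation of the emulator error, and $Y$ its component along the chord $\nu-\nu'$.

**Lemma 8.** *For every such $\mu$ and $\nu$,*
$$\operatorname{err}(q_\nu)\le C\sigma^{-k}\iint(X^2+Y^2)\,e^{X^2+Y-cr^2}\,d\phi\,d\phi' .$$

*Proof.* Let $\Lambda=\log p_\mu(y\mid\phi)-\log p_\nu(y\mid\phi)$. Given $y$, draw $\phi,\phi'$ independently from the true posterior. By Jensen's inequality and symmetry, the KL divergence at $y$ is
$$\mathbb E\Lambda+\log\mathbb Ee^{-\Lambda'}\le\log\mathbb Ee^{\Lambda-\Lambda'}\le\mathbb E\big[\cosh(\Lambda-\Lambda')-1\big].\tag{6}$$
Write $\mathsf N_x$ for the density of $N(x,\sigma^2I)$. The triple $(\phi,\phi',y)$ has density $\mathsf N_\mu(y)\mathsf N_{\mu'}(y)/p_\mu(y)$. We bound this by a multiple of a Gaussian density.

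The parameters whose image under $\Pi$ is within $\sigma$ of $\Pi(\phi)$ have prior mass at least $c\sigma^k$. On this set, $\mu$ stays within $C\sigma$ of $\mu(\phi)$. Let $x$ be the average of $\mu$ over the set. Jensen's inequality gives $p_\mu(y)\ge c\sigma^k\mathsf N_x(y)$ for all $y$. Doing the same at $\phi'$ and taking a geometric mean gives
$$p_\mu\ge c\sigma^k\sqrt{\mathsf N_x\mathsf N_{x'}} .$$

Translate so that $\mu(\phi)=\Delta/2$ and $\mu(\phi')=-\Delta/2$. Then $x_0=-(x+x')/2$ has norm at most $C\sigma$, and
$$|y-\mu|^2+|y-\mu'|^2-\tfrac12|y-x|^2-\tfrac12|y-x'|^2\ge|y-x_0|^2+\tfrac14|\Delta|^2-C\sigma|\Delta|-C\sigma^2 .$$
Since $|\Delta|\ge\sigma(r/L-2)$, the density of the triple is at most $C\sigma^{-k}e^{-cr^2}\mathsf N_{x_0}(y)$.

In the same coordinates, expanding the squares gives
$$\sigma^2(\Lambda-\Lambda')=-\langle y,v-v'\rangle+\tfrac12\langle\nu-\nu',v+v'\rangle .$$
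Under $\mathsf N_{x_0}$, the difference $\Lambda-\Lambda'$ is Gaussian, with variance $X^2$ and mean at most $CX+Y$ in absolute value. The nonnegative integrand in (6) therefore has mean at most
$$e^{X^2/2}\cosh(CX+Y)-1\le C(X^2+Y^2)\,e^{X^2+Y}.$$
Integrating over $\phi,\phi'$ proves the lemma. ∎

### B.4 Projecting onto a coarse manifold

In this subsection, $\hat m$ is a fixed map that satisfies condition 1 of Definition 1 with $CL$ in place of $L$. We assume that
$$\big\|\operatorname{dist}\big(m(\cdot),\hat m(\Psi)\big)\big\|_2\le b^\beta,\qquad b\le c_0,\tag{7}$$
where $c_0$ is a sufficiently small constant. Let $\hat m(T(\psi))$ be a nearest point to $m(\psi)$, and put $u=\hat m\circ T-m$.

**Lemma 9.** *The map $T$ is unique and $C^1$, with $|DT|\le C$. Moreover,*
$$\|u\|_2+\|Du\|_2\le Cb^{\beta-1},\qquad\|u\|_{C^1}\le Cb^{\beta/(k+2)} .$$
*For all $t,\psi\in\Psi$, with $T$ and $u$ evaluated at $\psi$,*
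$$|\langle\hat m(t)-\hat m(T),u\rangle|\le C|u|\,|t-T|^2,\qquad|\hat m(t)-m(\psi)|^2-|u|^2\ge c|t-T|^2.\tag{8}$$

*Proof.* The distance $|u|$ is bounded and $C$-Lipschitz, so (7) gives $\|u\|_\infty^{k+2}\le Cb^{2\beta}$. In particular $\|u\|_\infty$ is small.

At a nearest point, $D\hat m(T)^\top u=0$. Taylor's theorem gives the first inequality in (8). The second follows by expanding the square and using the lower Lipschitz bound on $\hat m$. Hence $T$ is unique, and therefore continuous.

The derivative in $T$ of the first-order condition is $D\hat m^\top D\hat m+O(|u|)$, which has a bounded inverse. The implicit function theorem shows that $T$ is $C^1$ with $|DT|\le C$. Differentiating the condition in $\psi$ shows that the tangential part of $Du$ is $O(|u|)$. Its normal part is $-Q\,Dm$, where $Q$ projects onto the normal space of $\hat m(\Psi)$ at $\hat m(T)$.

To bound $Q\,Dm$, we compare $T$ with a smoother map. Cover $\Psi$ by a bounded number of cubes $U$ of small constant side. For a cube with center $\psi_0$, let $H=D\hat m(T(\psi_0))^\top$. By the inverse function theorem, the $\mathbb R^k$-valued map $H\hat m$ is invertible on a ball of constant radius about $T(\psi_0)$, and its inverse has $C^\beta$ norm at most $C$.

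If $U$ and $\|u\|_\infty$ are small enough, $T_0=(H\hat m)^{-1}\circ(Hm)$ is defined on $U$. Since $H\hat m(T)=Hm+Hu$, we have $|T_0-T|\le C|u|$. Thus $u_0=\hat m\circ T_0-m$ satisfies
$$|u_0|\le C|u|,\qquad\|u_0\|_{C^\beta(U)}\le C .$$
From $Dm=D\hat m(T_0)DT_0-Du_0$ we get $|Q\,Dm|\le|Du_0|+C|u|$. Therefore $|Du|\le C(|Du_0|+|u|)$.

Finally, for $0<t\le1$ and $p\in\{2,\infty\}$,
$$\|Du_0\|_{L^p(U)}\le C\big(t^{-1}\|u_0\|_{L^p(U)}+t^{\beta-1}\big).$$
To see this, split $U$ into cubes of side comparable to $t$, replace $u_0$ by its Taylor polynomial on each, and use equivalence of norms on polynomials. The constant does not depend on $d$: sum over coordinates for $p=2$, and test against unit vectors for $p=\infty$. Taking $t=b$ for $p=2$ and $t=\|u\|_\infty^{1/2}$ for $p=\infty$ gives the two norm bounds. ∎

**Lemma 10.** *Assume (7) and $\lambda\le c$. Step 3 of Algorithm 1 gives $\mathbb E\operatorname{err}(q_\nu)\le C(b^{2\beta-2}+\lambda)$.*

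*Proof.* Fix $\phi$, and write $\psi=\Pi(\phi)$, $t=T(\psi)$ and $\nu(\phi)=\hat m(\tilde t)$. Put $\eta=\bar\mu'(\phi)-m(\psi)$. The optimality of $\tilde t$ and (8) give
$$c|\tilde t-t|^2\le2\langle\eta,\hat m(\tilde t)-\hat m(t)\rangle\le2|\tilde t-t|\,\sup_{x\in\Psi}|D\hat m(x)^\top\eta| .\tag{9}$$

By (2), $\eta/\sigma$ has mean of norm at most $C\sqrt\lambda$ and covariance at most $C\lambda I$. Consider the centered part of the Gaussian process $\langle D\hat m(x)e,\eta/\sigma\rangle$, indexed by $(x,e)\in\Psi\times\mathbb S^{k-1}$. Its variance is at most $C\lambda$, and its canonical metric is at most $C\sqrt\lambda$ times the distance between indices.

We use two standard facts (Boucheron et al., 2013, Corollary 13.2 and Theorem 5.8). The expected supremum of a centered Gaussian process is at most a universal constant times $\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$, where $\mathcal N$ is the covering number in the canonical metric. The supremum exceeds its mean by $x$ with probability at most $e^{-x^2/2V}$, where $V$ is the largest variance. Here the integral is at most $C\sqrt\lambda$, whatever the value of $d$.

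Apply this to (9) at $\phi$ and at $\phi'$. By Cauchy–Schwarz,
$$z=\frac{|\tilde t-t|+|\tilde t'-t'|+\omega}{\sigma}\quad\text{satisfies}\quad\mathbb Ee^{cz^2/\lambda}\le2 .\tag{10}$$

For $\psi\ne\psi'$, put
$$\alpha=|u(\psi)|+|u(\psi')|+\frac{|u(\psi)-u(\psi')|}{|\psi-\psi'|}.$$
By Lemma 9, $\alpha$ is uniformly as small as we wish when $c_0$ is small. We have
$$|v-u(\psi)|+|v'-u(\psi')|\le C\sigma z .$$
The four points $t,t',\tilde t,\tilde t'$ lie within $C\sigma(r+z)$ of each other. Hence $|\nu-\nu'|\le C\sigma(r+z)$. By the first inequality in (8), the inner products of $\nu-\nu'$ with $u(\psi)$ and with $u(\psi')$ are at most $C\alpha\sigma^2(r+z)^2$ in absolute value. It follows that
$$X\le\alpha r+Cz,\qquad Y\le C\alpha(r+z)^2+Cz(r+z).$$

For small $\alpha$, the factor $e^{-cr^2}$ in Lemma 8 absorbs the terms $C\alpha r^2$ in the exponent. Young's inequality handles $Czr$. After adjusting constants, the integrand of Lemma 8 is at most
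$$C(\alpha^2+z^2)\,e^{Cz^2-cr^2}.$$
By (10) and $\lambda\le c$, its expectation is at most $C(\alpha^2+\lambda)e^{-cr^2}$.

Now integrate. The density of $\Pi(\phi)$ is at most $L$, and $\int|u(\psi+x)-u(\psi)|^2d\psi\le|x|^2\|Du\|_2^2$. We obtain
$$\mathbb E\operatorname{err}(q_\nu)\le C\big(\|u\|_2^2+\|Du\|_2^2+\lambda\big),$$
and Lemma 9 completes the proof. ∎

### B.5 Upper bounds

**Lemma 11.** *Suppose $\delta\le1$ and $Nh_1^s\ge C$. Step 1 of Algorithm 1 satisfies, for all $x\ge0$,*
$$\Pr\big(\|\nu_1-m\circ\Pi\|_2>C\delta+Cx\sigma/\sqrt N\big)\le e^{-x^2}.$$
*In particular, $\mathbb E\|\nu_1-m\circ\Pi\|_2^2$ and $\mathbb E\|\nu_1-\mu\|_2^2$ are at most $C\delta^2$.*

*Proof.* Consider maps from an $s'$-dimensional torus to $\mathbb R^{d'}$ with $C^\beta$ norm at most $C$. Their $j$th dyadic Fourier block lies in a ball of radius $C2^{-j\beta}$ and dimension at most $Cd'2^{js'}$. Choose $j_0$ with $2^{-j_0\beta}\asymp\delta$, discard the later blocks, and cover block $j\le j_0$ to accuracy $c\delta2^{j-j_0}$. The volume bound gives metric entropy at most
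$$C\sum_{j\le j_0}d'2^{js'}(1+j_0-j)\le Cd'\delta^{-s'/\beta}$$
at any fixed fraction of the radius $\delta$.

Apply this to $m$ and to $(\cos2\pi\Pi_i,\sin2\pi\Pi_i)_{i\le k}$. By Definition 1, $m\circ\Pi$ is a $C$-Lipschitz function of these two maps in $L^2$. So the logarithm of the size of the net is at most
$$C\big(d\delta^{-k/\beta}+\delta^{-s/\beta}\big)\le C\big(dh_2^{-k}+h_1^{-s}\big)\le CN\delta^2/\sigma^2 .$$

Let $\nu_*$ be a net point within $\delta$ of $m\circ\Pi$. Least squares gives $\|\nu_1-\nu_*\|_2^2\le2\langle\bar\mu-\nu_*,\nu_1-\nu_*\rangle$. Hence
$$\|\nu_1-\nu_*\|_2\le C\delta+2\max_{\nu\ne\nu_*}\frac{|\langle Z,\nu-\nu_*\rangle|}{\|\nu-\nu_*\|_2},$$
with the maximum over the net. The last bound in (2) and a Gaussian union bound give the tail estimate. The second moments follow because $\sigma^2/N\le\delta^2$ and $\omega\le\delta$. ∎

*Proof of Theorem 5.* The grid is available because $Nh_1^s\ge1/\lambda$. Step 2 is a convolution with a Schwartz kernel at scale $b$ whose moments of positive order vanish. Therefore
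$$\|\hat m\|_{C^\beta}\le C,\qquad\|\hat m-m_1\|_\infty\le Cb^\beta,\qquad\|D\hat m-Dm_1\|_\infty\le Cb^{\beta-1}.$$
For small $b$, the map $\hat m$ satisfies the standing assumption of Section B.4. It has at most $Cb^{-k}$ nonzero Fourier coefficients, which gives the dimension bound.

The density of $\Pi(\phi)$ is at least $1/L$. The distance in (7) is thus at most $\hat b^\beta$, where
$$\hat b^\beta=C\big(b^\beta+\|\nu_1-m\circ\Pi\|_2\big).$$
On the event $\hat b\le c_0$, apply Lemma 10 conditionally on the first half of the runs. Lemma 11 and Jensen's inequality give $\mathbb E\hat b^{2\beta-2}\le Cb^{2\beta-2}$.

For small $b$, the complementary event has probability at most $e^{-cN/\sigma^2}$. On it, the error is at most $C/\sigma^2$ by (1). Its contribution is at most $C/N\le C\lambda$. ∎

*Upper bounds in Theorem 3.* We may assume that the rate $\rho$ in question is below a small constant. Then $h_1$ and $h_2$ are small, and $Nh_1^s=\sigma^2/h_1^{2\beta}$ is large.

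Suppose first that $\omega>h_3^\beta$. Then $h_3$ is small and $Nh_3^s=d\sigma^2/h_3^{2\beta}$ is large. Interpolation at scale $h_3$ gives
$$\mathbb E\|\bar\mu-\mu\|_2^2\le C\Big(h_3^{2\beta}+\frac{d\sigma^2}{Nh_3^s}\Big)\le Ch_3^{2\beta},\tag{11}$$
which proves both bounds by (1).

Now suppose $\omega\le h_3^\beta$, so that $\lambda\le\rho$ and $\rho_{\rm emu}=\delta^2/\sigma^2$. Lemma 11 proves the bound for emulation. It also proves the bound for inference if $h_2\le\sigma$ or $h_2^{2\beta}\le h_1^{2\beta}+\omega^2$, because then $\rho_{\rm emu}\le2\rho_{\rm post}$. In the remaining case, $h_2>\sigma$ and $\delta^2\le2h_2^{2\beta}$. Theorem 5 with $b=2h_2$ gives error at most $C\rho_{\rm post}$. ∎

*Upper bound in Theorem 6.* If $h_3^\beta\ge c\omega$, use the emulator with mean $\mu_0$, whose error is at most $\omega^2/2\sigma^2$. Otherwise $h_3^\beta<c\sigma$, so $Nh_3^s\ge C$. Subtract $\mu_0$ from the outputs and apply (11) to $w$. ∎

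*Proof of Corollary 4.* By Theorem 3, minimax error at most $\varepsilon$ implies $\rho\le C\varepsilon$ and is implied by $\rho\le c\varepsilon$. For a fixed threshold below one, solve for $N$ term by term. The first term requires order $\sigma^{-s/\beta}$. The second requires order $d\sigma^{-k/\beta}$ for emulation. For inference it requires $h_2$ to be below a threshold of constant order, which gives $d\sigma^2$. The third vanishes when $\omega=0$ and requires order $d\sigma^{-s/\beta}$ when $\omega=\sigma$. ∎

### B.6 The spherical form

*Proof of Proposition 2.* Let $x(y)$ be the projection of $y$ onto the given subspace if $|y|\le R$, and zero otherwise. Put $q(\phi\mid y)=q_\nu(\phi\mid x(y))$, which equals $q_\nu(\phi\mid y)$ for $|y|\le R$. Both log densities grow at most linearly in $|y|$, and the means in $\mathcal G_\omega$ are uniformly bounded. For large $R$, the error therefore changes by at most $\varepsilon$, uniformly over the class.

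With $M(x)$ the log normalizer, we have $\log q=\tilde f\cdot\tilde g$ for
$$\tilde f=(x,\ 1,\ M(x)),\qquad\tilde g=\big(\nu/\sigma^2,\ -|\nu|^2/2\sigma^2,\ -1\big).$$
Both maps are bounded. For small $\tau$, the required unit vectors are
$$f=\Big(\sqrt\tau\tilde f,\ \sqrt{1-\tau|\tilde f|^2},\ 0\Big),\qquad g=\Big(\sqrt\tau\tilde g,\ 0,\ \sqrt{1-\tau|\tilde g|^2}\Big).$$

Jiang et al. (2024, Appendix B.2) show that
$$\overline L_{\rm sym}+2I=\operatorname{err}(q)+\mathbb E_\phi D_{\rm KL}\big(p_\mu(\cdot\mid\phi)\,\|\,\tilde q(\cdot\mid\phi)\big),\qquad\tilde q(y\mid\phi)\propto e^{f(y)\cdot g(\phi)/\tau}p_\mu(y).$$
Here $\tilde q$ is a conditional distribution of the joint law $q(\phi\mid y)p_\mu(y)$. The KL divergence from the true joint law to this one is $\operatorname{err}(q)$. By the chain rule, the second term is at most $\operatorname{err}(q)$. ∎
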